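# How Many Independent Runs Is a Population Worth? First Hitting Times of $(N+N)$ Evolutionary Algorithms on Functions of Unitation

Claude

*Autonomous unpublished manuscript*

***Abstract*—He and Yao showed that a population can make an evolutionary algorithm (EA) exponentially faster on a function of unitation, using selection schemes that let poor individuals survive. We determine the largest gain on such functions when selection is strictly elitist and the $(1+1)$ EA may be restarted. Both algorithms use mutation rate $c/n$, with $c$ constant, and truncation selection with uniform tie-breaking. The optimum is the all-zero string. For every $\varepsilon>0$ and every sufficiently large constant $N$, we construct a function on which the $(N+N)$ EA takes $O(n\log n)$ expected evaluations, while independent $(1+1)$ EAs need $\Omega(2^{(1-\varepsilon)n})$. The exponent is optimal up to $\varepsilon$. Such a gap requires ties. If different numbers of ones give different fitness values, and a random initial population of polynomial size succeeds in polynomial time with probability at least $1/2$, then independent runs need only $n^{O(\log\log n)}$ evaluations. An example matches this bound up to the constant in the exponent.**

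***Index Terms*—First hitting time, functions of unitation, plateau, population, restarts.**

## I. Introduction

The benefit of a population is a basic issue in the theory of EAs. He and Yao [1] studied it on functions of unitation, whose value depends only on the number of ones. They obtained exponential gaps between $(1+1)$ and $(N+N)$ EAs, but their populations either retain the worst individual or give every individual a chance to survive. For a variant of truncation selection, the speedups they established are at most linear in $N$. They also asked how a population compares with independent runs of the $(1+1)$ EA.

Jansen and Wegener [2] proved a superpolynomial advantage for a population without crossover. Witt [3], [4] and Storch [5] obtained stronger separations, up to exponential ones, on functions that depend on the positions of the bits. Populations can also be harmful [6], [7]. On OneMax, the $(N+N)$ EA with polynomial $N$ takes $\Theta(n+n\log n/N)$ generations [8], and general conditions for a superlinear speedup appear in [9]. To our knowledge, no exponential advantage of truncation selection over independent runs has been published for a function of unitation, nor a nontrivial limit on this advantage.

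We answer two questions, for mutation rate $c/n$ and uniform tie-breaking.

1) How large can the advantage be? It can be $2^{(1-\varepsilon)n}$, already for a large constant population (Proposition 1). Random guessing shows that it is $O(2^n)$.
2) How large can it be when different numbers of ones never tie? For populations of polynomial size that succeed in polynomial time with probability at least $1/2$, the answer is $n^{\Theta(\log\log n)}$ (Propositions 2 and 3).

Our starting point is an observation of van Nimwegen, Crutchfield, and Huynen [10]. On a plateau, one individual tends to the uniform distribution, whereas a large population follows a principal eigenvector. We build a plateau with three kinds of pieces that displace one another cyclically, so that a finite population moves steadily in one direction. Probability currents in other finite population models are studied in [11], [12]. We also use the unbiasedness identity of particle methods [13] and family trees [3], [8].

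Section II gives definitions and tools, Section III contains the results, and Section IV concludes.

## II. Evolutionary Algorithms and First Hitting Time

### A. Algorithms

The *level* $|x|$ of $x\in\{0,1\}^n$ is its number of ones. We maximize $f(x)=F(|x|)$, where $F$ has its unique maximum at $0$. Fix a constant $c>0$. The $(N+N)$ EA obtains population $X_{t+1}$ from $X_t$ in two steps.

*Mutation:* Each individual produces one offspring by flipping each bit independently with probability $c/n$. This is Mutation II of [1].

*Selection:* The best $N$ of the $2N$ parents and offspring survive. Ties are broken uniformly at random.

The $(1+1)$ EA is the case $N=1$. Unless stated otherwise, initial individuals are independent and uniform.

### B. The Cost of Independent Runs

*Definition 1:* Let $T_N$ be the first $t$ such that $X_t$ contains the optimum. The *restart cost* of $f$ is
$$R(f)=\min_{t\ge0}\frac{t+1}{\mathbb P(T_1\le t)}.$$

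Independent runs of prescribed lengths, with $b$ evaluations in total, succeed with probability at most $b/R(f)$. Repeating runs of the best length takes at most $R(f)$ expected evaluations. The choice $t=0$ gives $R(f)\le2^n$.

### C. Preliminary Estimates

Let $P(k,k')$ be the probability that mutation takes level $k$ to level $k'$. A union bound gives
$$\mathbb P(\text{at least } j\text{ bits flip})\le c^j/j!.\tag{1}$$
For fixed $\delta>0$, large $n$, $\delta n\le k\le(1-\delta)n$, and $0\le j\le\delta n/2$, flipping exactly $j$ equal bits gives
$$P(k,k\pm j)\ge\tfrac12e^{-c}(c\delta/2)^j/j!.\tag{2}$$

*Theorem 1 (additive drift [14]):* If a process stays in an interval of length $b$ and, until it is stopped, has conditional expected increments of at least $\Delta>0$, then its mean stopping time is at most $b/\Delta$.

*Theorem 2 (Hoeffding [15]):* A sum of $N$ variables in $[-b,b]$, independent or sampled without replacement, falls at least $y$ below its mean with probability at most $\exp(-y^2/(2Nb^2))$.

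We also use the following fact. If nonnegative variables have conditional means at most $p$, their sum up to a stopping time $\tau$ has mean at most $p\,\mathbb E[\tau]$.

## III. From Independent Runs to a Population

### A. A Family of Plateau Functions

Fix $\varepsilon\in(0,1)$. Choose $\delta\in(0,1/4)$ with $H(1/2-\delta)-H(\delta)>1-\varepsilon/2$, where $H$ is the binary entropy. For $\alpha\in[\delta,1/2-\delta]$, put
$$z=c\sqrt{\alpha(1-\alpha)},\qquad \rho=\sqrt{\frac{1-\alpha}{\alpha}},\qquad h_j=e^{-c}\sum_{i\ge0}\frac{z^{2i+j}}{i!\,(i+j)!}.$$
At level $k=\alpha n+O(\sqrt n)$, the numbers of flipped zeros and ones tend to independent Poisson variables with means $c(1-\alpha)$ and $c\alpha$. Thus, for each fixed integer $j$ and uniformly in $\alpha$,
$$P(k,k+j)=\rho^jh_{|j|}+o(1).\tag{3}$$
For an integer $d$, define four functions of $\alpha$:
$$\begin{aligned}\lambda_0&=1+h_0+2\sum_{i\ge1}h_{id},&\lambda_1&=1+h_0+h_{d-1},\\ \lambda_2&=1+h_0+h_{d-2},&\lambda_3&=1+h_0+\rho^dh_d.\end{aligned}$$
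Termwise comparison gives $h_{j+1}\le zh_j/(j+1)$ and $e^{-c}z^j/j!\le h_j\le e^{z^2-c}z^j/j!$. Hence, for $d>4z+2$,
$$2\sum_{i\ge1}h_{id}\le4h_d<h_{d-1}<h_{d-2}\le e^{z^2}(d/z)^2h_d.$$
Since $\rho$ is bounded away from $1$ and $z$ from $0$, we can fix constants $d$ and $\eta\in(0,1)$ such that
$$\lambda_{j+1}\ge\lambda_j+4\eta\qquad\text{for } j=0,1,2\text{ and all }\alpha.\tag{4}$$
Note that $\lambda_3\le2$. Let $\rho_*$ be the maximum of $\rho$.

The construction has a parameter $M\le2^{\sqrt n}$, which bounds the population size, and a constant $K$. Through Section III-D, constants hidden in $O(\cdot)$ depend only on $c$ and $\varepsilon$. We take $K$ large in terms of these constants, and then $M$ and $n$ large in terms of $K$.

Let $\ell=O(\log M)$ be the least integer with $(1+\eta/3)^\ell\ge2M^2\rho_*^d$. Let $g\ge c$ be the least integer with $\beta:=c^g/g!\le M^{-K}$. For large $M$,
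$$d\le g\le\log M,\qquad M^{-K-1}\le\beta\le M^{-K}.$$

We use three kinds of sets of levels, called *islands*:

- a *comb* $\{k,k+d,\dots,k+\ell d\}$;
- a *weak pair* $\{k,k+d-1\}$;
- a *strong pair* $\{k,k+d-2\}$.

Let $I_1,I_2,\dots$ repeat these kinds in this order, with
$$\max I_1=u:=\lfloor(1/2-\delta)n\rfloor,\qquad\max I_{i+1}=\min I_i-g.$$
Stop at the largest $m\equiv1\pmod3$ for which $v:=\min I_m-g\ge\delta n$. Then $v=\delta n+O(\sqrt n)$. The *plateau* is $A=I_1\cup\dots\cup I_m$, and the *target* is $I_{m+1}:=\{0,\dots,v\}$. Define
$$F(k)=\begin{cases}3n-k,&k\le v,\\2n,&k\in A,\\n-k,&u<k<n-u,\\0,&\text{otherwise.}\end{cases}\tag{5}$$
By (2) and $g\le\log M$,
$$P(k,k\pm j)\ge\beta M^{-O(1)}\qquad(v\le k\le u,\ 0\le j\le g).\tag{6}$$

The idea is as follows. A family founded at the lowest level of a comb grows at rate at least about $\lambda_3$ while mutation carries it upward. Its long-run rate is at most about $\lambda_0$. A newly entered comb can therefore displace a strong pair, and later be displaced by a weak pair. The weak pair is displaced by the next strong pair, and this last step is very unlikely to be reversed.

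### B. Competition Between Islands

Suppose that all $N\le M$ individuals lie on the plateau. A *migrant* is an offspring in some $I_j$, $j\le m+1$, other than its parent's island. The *isolated process* is the EA with all migrants discarded. By (1), it can be coupled with the EA so that the two separate with probability at most $N\beta$ per generation. A population is *pure* if it occupies only one island.

Define a matrix on $A$ by $G(k,k')=\mathbf 1_{k=k'}+P(k,k')$ within an island, and by zero between islands. Put $W_t=G^t\mathbf 1\ge1$ and $\lambda_j(I)=\lambda_j(\min I/n)$. By (4) and continuity, adjacent islands $I,J$ satisfy
$$\lambda_{j+1}(J)\ge\lambda_j(I)+3\eta.\tag{7}$$

*Lemma 1:* If $k$ lies in a weak pair $I$ (with $j=1$) or a strong pair $I$ (with $j=2$), then
$$\rho_*^{-d}(\lambda_j(I)-\eta)^t\le W_t(k)\le\rho_*^d(\lambda_j(I)+\eta)^t.$$
If $k$ lies in a comb $I$, then $W_t(k)\le\rho_*^{\ell d}(\lambda_0(I)+\eta)^t$. Moreover, $W_\ell(\min I)\ge(\lambda_3(I)-\eta)^\ell$.

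*Proof:* On $I$, let $\omega(k)=\rho^{\max I-k}$, with $\rho$ evaluated at $\min I/n$. For a pair, (3) gives
$$(\lambda_j(I)-\eta)\omega\le G\omega\le(\lambda_j(I)+\eta)\omega.\tag{8}$$
For a comb it gives $G\omega\le(\lambda_0(I)+\eta)\omega$, since (1) makes the tail of the sum uniformly small. Iterating and comparing $\omega$ with constants proves all but the last bound. For that bound, count only paths with steps $0$ and $+d$. They stay in the comb for $\ell$ steps. □

*Lemma 2:* Let $U$ be a union of islands. Suppose that some initially occupied $k\in U$ satisfies $W_t(k)\ge2N^2W_t(k')$ for all initially occupied $k'\notin U$. Then the isolated process lies entirely in $U$ at time $t$ with probability at least $2^{-t}/(2N)$.

*Proof:* Let $V_s$ count the offspring of generation $s$ that remain on their parent's island. Each of them, and each parent, survives with conditional probability $N/(N+V_s)$. With $Z_t=\prod_{s=1}^t(1+V_s/N)\le2^t$, induction gives, for every function $\psi$,
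$$\mathbb E\Big[Z_t\sum_{x\in X_t}\psi(|x|)\Big]=\sum_{x\in X_0}(G^t\psi)(|x|).$$
Let $Y$ count the members of $X_t$ outside $U$. Then $\mathbb E[Z_t(N-Y)]\ge W_t(k)$ and $\mathbb E[Z_tY]\le W_t(k)/(2N)$. Since $N\mathbf 1_{Y=0}\ge(N-Y)-NY$, we obtain $N2^t\,\mathbb P(Y=0)\ge W_t(k)/2\ge1/2$. □

*Lemma 3:* In the isolated process, each of the first three conclusions holds after $O(\log M)$ generations with probability at least $M^{-O(1)}$.

1) If an occupied pair $J$ satisfies $\lambda_1(J)\ge\lambda_0(I)+3\eta$ for every occupied comb $I$, then all combs are empty.
2) If $J$ is the only occupied comb and $\lambda_3(J)\ge\lambda_2(I)+3\eta$ for every occupied pair $I$, then the population is pure in $J$.
3) If the occupied islands are a strong pair $J$ and an adjacent weak pair $I$, then the population is pure in $J$.
4) In the setting of Part (3), suppose that $I$ initially holds one individual and $N>\rho_*^d+1$. Then $J$ is ever emptied with probability at most $M^{O(1)}e^{-\gamma N}$, where $\gamma=\gamma(c,\varepsilon)>0$.

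*Proof—Parts (1) and (3):* By Lemma 1, the relevant ratios of $W_t$ are at least $\rho_*^{-(\ell+1)d}(1+\eta/3)^t$. This exceeds $2N^2$ for some $t=O(\log M)$. Apply Lemma 2, with $U$ the union of all pairs in Part (1) and $U=J$ in Part (3).

*Part (2):* A specified step by $-d$ has probability $\Omega(1)$, and the offspring survives with probability at least $1/2$. Thus $\min J$ becomes occupied within $\ell$ generations with probability at least $M^{-O(1)}$. By the choice of $\ell$, Lemma 2 then applies with $U=J$ and $t=\ell$.

*Part (4):* Let $D_t$ be the total $\omega$-weight on $J$ minus that on $I$. Weights lie in $[1,\rho_*^d]$, so $D_0>0$. If $D_t>0$, the weight on $J$ is at least $N/2$. By (7) and (8), the corresponding difference over parents and offspring has mean at least $\eta N/2$.

By Theorem 2, this difference is at least $\eta N/4$ except with probability $e^{-\gamma N}$. In that case $D_{t+1}$ has conditional mean at least $\eta N/8$. A second application shows that $D_{t+1}>0$ except with probability $e^{-\gamma N}$.

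Repeated use of Part (3) shows that one island is emptied in mean time $M^{O(1)}$. Emptying $J$ requires $D_t\le0$ by then. Summing the failure probabilities proves the claim. □

### C. Migration Between Islands

We return to the EA. We stop it when it generates a target point, and regard that state as pure in $I_{m+1}$.

A *rule* assigns to each plateau population an occupied island $I_i$ and a destination $I_{i-1}$ or $I_{i+1}$. Divide time into blocks of $\ell+1$ generations, and consult the rule at the start of each block.

*Lemma 4:* The first migration occurs in mean time at most $M^{O(1)}/\beta$. For any rule, with probability at least $M^{-O(1)}$, it consists of a single surviving migrant with the prescribed destination.

*Proof:* Consider the following event in a block. During the first $\ell$ generations there is no migration, and a line of descent moves to the end of $I_i$ facing the destination and remains there. In the last generation this line produces the only migrant, which crosses the gap of length $g$ and survives.

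The first $\ell$ generations each cost a constant factor. By (6), the event has probability at least $\beta M^{-O(1)}$. The probability of any migration in the block is at most $(\ell+1)N\beta$. Both bounds hold conditionally on the past, which proves both claims. □

*Lemma 5:* Every plateau population becomes pure in mean time at most $M^{O(1)}/\beta$.

*Proof:* Use the following rule. If a comb is occupied, choose an occupied comb with largest $\lambda_0$ and prescribe an adjacent pair. Otherwise, choose an occupied pair with largest $\lambda_2$ and prescribe an adjacent comb. Such a comb exists because $m\equiv1\pmod3$.

A *stage* consists of waiting for a migration and then running for $O(\log M)$ generations. Before the migration, the set of occupied islands can only shrink. By (7), a prescribed migration therefore establishes the hypothesis of Lemma 3(1) or 3(2), respectively. For large $K$, the coupling error $O(N\beta\log M)$ is at most half the success probability in that lemma.

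Hence, with probability at least $M^{-O(1)}$, a stage either empties all combs or gives a pure population. If no comb was occupied initially, it gives a pure population with such a probability. Two stages thus succeed with probability at least $M^{-O(1)}$ and have mean length at most $M^{O(1)}/\beta$. Repeat them until success. □

*Lemma 6:* For $1\le N\le M$ and any initial population, the mean time until the population lies entirely on the plateau or contains a target point is at most $nM^{O(1)}/\beta$.

*Proof:* First suppose that all fitness values are zero. Whenever an individual has level below $u$, some plateau level lies at most $g$ above it. By (6), such a generation ends this phase with probability at least $\beta M^{-O(1)}$.

In the other generations, all levels are at least $n-u$. Until positive fitness appears, the EA agrees with the process that selects survivors uniformly. In that process the average level has drift at most $-c\delta$. Each stretch of these generations therefore has mean length $O(n)$, and the phase has mean length at most $nM^{O(1)}/\beta$.

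Next, while the best individual has level in $(u,n-u)$, it improves with probability $\Omega(1)$. This takes mean time $O(n)$. Finally, until the target is found, the number of plateau individuals cannot decrease. It increases with probability $\Omega(1)$ until it equals $N$. □

### D. A Population Can Be Worth Almost $2^n$ Evaluations

*Proposition 1:* For all constants $c>0$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all large $n$ and all $C\le M\le2^{\sqrt n}$, function (5) has the following properties.

1) For every $N$ with $C\log M\le N\le M$ and every initial population,
$$\mathbb E[T_N]\le M^Cn+Cn\log n.$$
2) $R(f)\ge2^{(1-\varepsilon)n}$.
3) Consider any $(1+1)$ algorithm with a uniform start and time-independent operators. Suppose that its mutation probabilities depend only on Hamming distance, and its acceptance probability only on the two fitness values. Its first hitting time $T$ satisfies
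$$\mathbb P(T\le t)\le(t+1)^3\,2^{-(1-\varepsilon)n}.$$

*Proof—Part (1):* By Lemmas 5 and 6, we may start from a pure population. A *round* starts from a population pure in $I_i$, $i\le m$. It ends at the first pure population at or after the first migration, say in $I_{i'}$. By Lemmas 4 and 5, its mean remaining length is always at most $\Lambda=M^{O(1)}/\beta$.

Apply Lemma 4 with destination $I_{i+1}$, followed, if $i<m$, by the appropriate part of Lemma 3. This gives
$$\mathbb P(i'=i+1)\ge q:=M^{-C_1},$$
where $C_1$ does not depend on $K$.

Let $\Gamma_t$ be the largest number of gaps crossed by a migrant in generation $t$, or zero if there is no migrant. By (1) and $(jg)!\ge(g!)^j$, the conditional probability of $\Gamma_t\ge j$ is at most $N\beta^j$. A *fault* occurs when, for the first time in the round, $\Gamma_t\ge2$ or a second migrant appears.

Up to and including the first migration, a fault has probability at most $2N^2\beta^2$ per generation. After a single migration to an adjacent island, the isolated process becomes pure in mean time $M^{O(1)}$, by Lemma 3. The probability $p$ of a fault therefore satisfies
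$$p\le2N^2\beta^2\Lambda+M^{O(1)}N\beta\le M^{O(1)}\beta.$$

The smallest occupied index is at least $i-1$ before a fault, and it falls by at most $\Gamma_t$ in generation $t$. The conditional means of $\Gamma_t$ and $(\Gamma_t-1)^+$ are at most $2N\beta$ and $2N\beta^2$. Counting the losses before, at, and after the fault gives
$$\mathbb E[(i-i')^+;\text{ fault}]\le2p+2N\beta^2\Lambda+2pN\beta\Lambda\le M^{O(1)}\beta.$$
Choose $K$ so that this is at most $q^3/16$.

Without a fault, $i'\ge i-1$. If $I_i$ is a strong pair, Lemma 3(4) bounds the probability of a faultless round with $i'=i-1$ by $M^{O(1)}e^{-\gamma N}$. This is at most $q^3/16$ when $N\ge C\log M$ and $C$ is large.

Define a potential $\varphi$ by $\varphi(1)=0$ and
$$\varphi(i+1)-\varphi(i)=\begin{cases}q/2,&I_i\text{ is a comb},\\1,&I_i\text{ is a weak pair},\\q^2/4,&I_i\text{ is a strong pair}.\end{cases}$$
Before subtracting losses from faults, its mean increase in these three cases is at least
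$$q^2/2-q^2/4,\qquad q-q/2,\qquad q^3/4-q^3/16.$$
All increments are at most $1$, so faults cost at most $q^3/16$. The drift is thus at least $q^3/8$. Since $\varphi\le n$, Theorem 1 bounds the mean number of rounds by $8n/q^3$. Their total mean length is at most $nM^{K+O(1)}$.

In the target, a best individual at level $k$ improves with probability $\Omega(k/n)$. The remaining mean time is $O(n\log n)$.

*Part (3):* Let $B$ be the set of target strings and $\kappa=1/\binom nu$. The choice of $\delta$ gives
$$|B|\kappa\le2^{-(1-\varepsilon/2)n}.\tag{9}$$
Let $\mu_t(x)$ be the probability of being at $x$ at time $t$ without having generated a point of $B$. By permutation symmetry, $\mu_t(x)\le\kappa$ whenever $u<|x|<n-u$.

The remaining strings outside $B$ form two fitness classes. Label them $S_1,S_2$ so that the acceptance probabilities between them satisfy $a_{12}\ge a_{21}$. Let $Q$ be the substochastic transition matrix on $S_1\cup S_2$. It is symmetric within each class.

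We claim that the row vector $\mathbf 1Q^s$ is at most $s+1$ everywhere. If $a_{21}>0$, the measure equal to $1$ on $S_1$ and $a_{12}/a_{21}$ on $S_2$ satisfies detailed balance and dominates $\mathbf 1$. Hence $\mathbf 1Q^s\le1$ on $S_1$. The same holds if $a_{21}=0$, since $S_1$ then receives nothing from $S_2$. By symmetry of mutation, the maximum on $S_2$ grows by at most $1$ per step. This proves the claim.

The initial mass at each string is at most $\kappa$. So is the mass that it receives per step from levels in $(u,n-u)$. Consequently,
$$\mu_t(x)\le\kappa(t+1)^2\quad\text{for all }x.\tag{10}$$
By symmetry of mutation, $B$ is first generated at step $t+1$ with probability at most $|B|\max_x\mu_t(x)$. Summing and using (9) proves Part (3).

*Part (2):* By Lemma 6 and repeated use of Markov's inequality, there is a time $s=2^{o(n)}$ by which the $(1+1)$ EA has reached the plateau or the target, except with probability $2^{-n}$. It can leave the plateau only for the target. Its transition matrix on plateau strings is symmetric, so the mass present there at time $s$ never exceeds $\kappa(s+1)^2$ per string, by (10). Hence
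$$\mathbb P(T_1\le t)\le2^{-n}+(t+1)|B|\kappa(s+1)^2\le(t+1)2^{-(1-\varepsilon)n}.\qquad\square$$

*Discussion:* A large constant $N=M$ gives $O(n\log n)$ expected evaluations. With $M=n$, one function is solved in polynomial time by every population size between $C\log n$ and $n$. Since $R(f)\le2^n$ always holds, the exponent in Part (2) is optimal up to $\varepsilon$. Part (3) covers every fixed mutation rate, the $(1+1)$ selection schemes of [1], and the Metropolis algorithm at every fixed temperature.

### E. The Worth of a Population Without Ties

Function (5) gives many levels the same fitness. This cannot be avoided.

*Proposition 2:* Let $a$ be a constant, $F$ injective, and $N,t\le n^a$. If $\mathbb P(T_N\le t)\ge1/2$, then
$$R(f)\le n^{O(\log\log n)},$$
where the implied constant depends only on $a$ and $c$.

*Proof—Step 1 (regular runs):* If $Y$ individuals have at least a given fitness, then with probability $\Omega(1)$ they produce $\Omega(Y)$ exact copies. By a Chernoff bound, there is $L=\Theta(\log n)$ such that the following holds with probability $1-o(1)$.

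(i) For every $s\le t$, all individuals from time $s+L$ onward are at least as fit as the best member of $X_s$.

Put $b(k,j)=\binom kj(cL/n)^j$ and $\zeta=2^{-L}n^{-2a-2}$. Define
$$\Phi(k)=k-\max\{j\le k:\ b(k,j)\ge\zeta\}.$$
Fix $k$ one-bits of an individual. Even without selection, its family has only $2^L$ members after $L$ generations, each at most $L$ mutations away. A member with level at most $k-j$ must have had $j$ of the fixed bits flipped. Such a member exists with probability at most $2^Lb(k,j)$. A union bound gives the following with probability $1-o(1)$.

(ii) For every $s\le t$, $x\in X_s$, and $k\le|x|$, no descendant of $x$ created in the next $L$ generations has level below $\Phi(k)$.

Call a run *regular* if (i) and (ii) hold and $T_N\le t$.

Write $\Phi^2=\Phi\circ\Phi$. Since $b(k,j)\le(ecL/j)^j$, there is $w=O(\log n)$ with $k-\Phi^2(k)\le w$ for all $k$. By log-concavity in $j$, we have $b(k,j)\ge\zeta$ for all $j\le k-\Phi(k)$. Any $j\le k-\Phi^2(k)$ can therefore be split as $j_1+j_2$ with $b(k,j_1)\ge\zeta$ and $b(k-j_1,j_2)\ge\zeta$. Using $\binom k{j_1}\binom{k-j_1}{j_2}\le2^j\binom kj$, we get
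$$P(k,k-j)\ge\sigma:=\tfrac12e^{-c}\zeta^2(2L)^{-w}=n^{-O(\log\log n)}.\tag{11}$$

*Step 2 (good levels):* Call level $0$ *good*. Call $k>0$ good if it has a *successor*, meaning a good level $k'\in[\Phi^2(k),k)$ with $F(k')>F(k)$. Other levels are *bad*.

In a regular run, suppose that level $k$ occurs in $X_s$ or among the offspring from which $X_s$ was selected. Suppose also that all levels seen so far are at least $\Phi(k)$. We show by induction on $k$ that $k$ is good.

This is immediate if $\Phi^2(k)=0$. Otherwise, consider the first offspring below $\Phi^2(k)$. Let $s'$ be its generation and $k'\ge\Phi^2(k)$ its parent's level. Property (ii) gives $s'>s+L$, $k'<k$, and $\Phi(k')<\Phi^2(k)$. Property (i) and injectivity give $F(k')>F(k)$. The induction hypothesis applies to $k'$ at time $s'-1$, so $k$ is good.

Let $k_0$ be the lowest initial level, and order offspring by generation and then by index. In a regular run, $k_0$ is good. Moreover, for every bad $k<k_0$, the first offspring with level at most $k$ has level strictly below $k$. Indeed, by (ii) all offspring of that generation have level at least $\Phi(k)$, so landing on $k$ would make $k$ good.

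*Step 3 (there are few bad levels):* Consider a parent above level $k$, and condition on the number of zeros flipped. Suppose that flipping $i$ ones gives level $k$. Then at most $k$ of the parent's ones remain. For $j\ge0$, the probabilities of flipping $i+j+1$ and $i+j$ ones thus have ratio at most $2ck/(n(j+1))$. Hence
$$\mathbb P(\text{offspring level}=k\mid\text{offspring level}\le k)\ge e^{-2ck/n}.$$
Reveal each offspring's level by testing the bad levels not yet passed, in decreasing order. This shows that, given $X_0$, the probability of a regular run is at most
$$\prod_{k<k_0,\ k\text{ bad}}\big(1-e^{-2ck/n}\big).\tag{12}$$

Regular runs have probability at least $1/2-o(1)$. Some value of $k_0$ therefore has probability at least $1/(8(n+1))$ and gives a regular run with conditional probability at least $1/4$. Fix this value, which is good. By (12), there are only $r=O(1)$ bad levels below it, each at least $n/(8c)$. A uniform string has level $k_0$ with probability at least $1/(8(n+1)N)$. In particular, $k_0\ge n/3$ for large $n$.

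*Step 4 (one individual):* Start the $(1+1)$ EA at $k_0$. Call a level *safe* if it is good and at most $k_0$. Choose $D=O(\log n)$ with $c^D/D!\le\sigma/n^2$. A *zone* is the interval of radius $D$ around $k_0$ or around a bad level below $k_0$.

At a safe level $k>0$ outside the zones, we require the next change of level to lead to a safe level. By (1) and (11), this has probability at least $1-n^{-2}$.

At a safe level $k$ in a zone, let $k^*$ be the fittest safe level that is at least $k-2D-w$. Its successor lies below this bound, so $k^*<k-2D$. We require the next change to lead to $k^*$. Since $k=\Omega(n)$ and $k-k^*=O(\log n)$, flipping exactly $k-k^*$ ones achieves this with probability at least $\sigma'=n^{-O(\log\log n)}$. No safe level of that zone is accepted afterward.

By injectivity, a level that has been left is never revisited. All requirements are therefore met, ending at level $0$, with probability at least $(\sigma')^{r+1}(1-n^{-2})^n$. By (11), the probability of staying on safe nonzero levels for more than $n\lceil n/\sigma\rceil$ generations is at most $ne^{-n}$. Multiplying by the probability of starting at $k_0$ proves the bound. □

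*Proposition 3:* There is a constant $a=a(c)$ such that, for all large $n$, some injective $F$ and some $N\le n^a$ satisfy

1) $\mathbb P(T_N\le n^a)=1-o(1)$;
2) $R(f)\ge n^{\Omega(\log\log n)}$.

*Proof:* Let $\theta>0$ be a constant lower bound on $P(k,k-1)$ for $k\ge n/5$. Put $b=\lfloor n/4\rfloor$, $w=\lceil\log n\rceil$, $\tau=\lceil4w/\theta\rceil$, and $N=n2^{\tau+1}$. Let $g\ge c$ now be the least integer with $c^g/g!\le1/N$. Define
$$F(k)=n-k+(n+1)\cdot\begin{cases}1,&k\ge b+g,\\0,&b<k<b+g,\\3,&b-w<k\le b,\\2,&b-2w<k\le b-w,\\4,&k\le b-2w.\end{cases}$$

*Part (1):* With probability $1-o(1)$, all initial levels are at least $b+g$. Levels in $(b,b+g)$ then never survive. Call an offspring a *jumper* if it has level at most $b$ and its parent has level at least $b+g$. Since $g=O(\log n)$, (2) gives $P(b+g,b)\ge n^{-O(1)}$. The first jumper thus appears in polynomial mean time.

By (1), a generation has $n$ or more jumpers with probability at most $1/n!$. With probability $1-o(1)$, this does not happen up to $\tau$ generations after the first jumper. During those generations, the number $Y_s$ of individuals at levels at most $b$ satisfies $Y_{s+1}\le2Y_s+n$. It stays below $N$, so all these individuals survive.

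The lowest level consequently falls with probability at least $\theta$ per generation. By a Chernoff bound, it is at most $b-2w$ after $\tau$ generations with probability $1-o(1)$. The remaining mean time is $O(n\log n)$, and Markov's inequality gives the claim.

*Part (2):* The $(1+1)$ EA starts above $b$ with probability $1-e^{-\Omega(n)}$. Unless a mutation flips more than $w$ bits, it stays above $b-w$, because moves from $(b-w,b]$ to $(b-2w,b-w]$ are rejected. By (1),
$$\mathbb P(T_1\le t)\le e^{-\Omega(n)}+tc^w/w!\le(t+1)n^{-\Omega(\log\log n)}.\qquad\square$$

## IV. Conclusion

We have compared the $(N+N)$ EA with independent $(1+1)$ EAs using the same operators on functions of unitation. Among functions that a polynomial population solves in polynomial time with probability at least $1/2$, the largest restart cost is $2^{(1-o(1))n}$. If $F$ is injective, it is $n^{\Theta(\log\log n)}$. The exponential advantage arises on a plateau, from differences in how many offspring remain on it.

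Proposition 1 requires a large constant population, whose size we have not estimated. Its proof also relies on uniform tie-breaking. We leave open the best exponent for each small $N$, and whether the same separation holds when ties favor offspring.
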